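# The worst-case time for a genetic algorithm to see all populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a genetic algorithm with population size $n$, string length $\gamma$, alphabet cardinality $K$ and mutation rate $\mu\le (K-1)/K$. Aytug et al. (1996) bounded the time it needs to see each population by a quantity of order $((K-1)/\mu)^{n\gamma}$. We determine how far this bound can be lowered. For fixed $K$ and a fixed confidence level, we find the logarithm of the worst-case time, over fitness functions and initial populations, to within a factor $1+O(1/\ln\gamma)$. The estimate is uniform in $n\ge2$, in $\mu\le(K-1)/K$ and in the crossover rate. If $\mu$ and $n$ are fixed and $K$ divides $n$, the worst-case time to see all populations is $\Theta(\gamma G^{-n\gamma})$, where $G$ is the geometric mean of the $K$ mutation probabilities of a digit. If $\mu=\gamma^{-\alpha}$ and $n\to\infty$, the earlier exponent is correct precisely when $K\ge3$ and $\alpha\ge(K-1)/(K-2)$. We apply the results to the comparison of binary and higher cardinality codings.

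*Keywords:* Genetic algorithm; Stopping criteria; Cover time; Alphabet cardinality

## 1. Introduction

A genetic algorithm (GA) keeps a population of strings and renews it by selection, crossover and mutation. It cannot recognize an optimal string, so a user who wants a guarantee must decide in advance how long to run it. The user must also decide whether to code solutions over a binary alphabet or a larger one.

Nix and Vose (1992) described the GA as a Markov chain on populations. Aytug and Koehler (1996) used the smallest transition probability of this chain to bound the time needed to see all populations. Aytug et al. (1996) extended the bound to alphabets of cardinality $2^x$ and compared codings by comparing their bounds. They left open how far the bound can be tightened. They also stated a spectral lower bound, for which they had no simple expression.

Later work changed the question. Aytug and Koehler (2000) and Greenhalgh and Marshall (2000) obtained much smaller bounds by asking only that an optimal string be seen. The worst-case examples of Droste et al. (2002) and the exponential upper bounds of Doerr (2021) also concern a single string. For the original question we know of no improved upper bound and no matching lower bound.

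In this paper we find the exponent of the worst-case time to see all populations, for every fixed cardinality $K$, population size $n\ge2$ and mutation rate $\mu\le(K-1)/K$. The least likely transition joins two uniform populations, but the GA can usually replace it by many small steps. It cannot always create diversity in the same way. Under strong selection all children descend from one string, so a diverse population must arise in a single generation. When fewer than one digit per string mutates on average, the small steps become expensive as well. The balance between these two costs depends on $K$. As a result, the earlier bound is sharp for some mutation rates $\gamma^{-\alpha}$ when $K\ge3$ and the population is large, but for none when $K=2$.

Three ideas come from earlier work. Our examples are trap functions, as in Droste et al. (2002). For small mutation rates we wait for an unlikely run of single-digit improvements, as in Doerr (2021), who traces the argument to Droste, Jansen and Wegener. Inequality (9) is an $n$-choice analogue of an observation of Georgakopoulos et al. (2022), that a controller choosing between two random steps can reduce the probability of an event to at most its square.

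Section 2 fixes the notation and the model. Section 3 proves the bounds and compares the codings. Section 4 summarizes.

## 2. Notation

Let

- $K\ge2$ be the cardinality of the alphabet $\{0,\dots,K-1\}$, not necessarily a power of 2,
- $\gamma\ge2$ be the string length and $n\ge2$ the population size,
- $\chi$ be the crossover rate and $\delta\in(0,1)$ the confidence level,
- $\mu$ be the mutation rate, with $0<\mu\le(K-1)/K$ throughout,
- $a=1-\mu$ be the probability that mutation keeps a digit,
- $b=\mu/(K-1)$ be the probability that it produces a specified other digit,
- $\lambda=a-b=1-Kb$, so that $0\le\lambda\le1-\mu$,
- $\nu=\mu\gamma$ be the mean number of mutated digits in a string,
- $G=(ab^{K-1})^{1/K}$, and
- $P(u,z)$ be the probability that string $u$ mutates to $z$, with $Pg(u)=\sum_zP(u,z)g(z)$.

The letter $c$ denotes positive constants that depend only on $K$ and $\delta$.

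### 2.1. Preliminaries

A population is a multiset of $n$ strings. The $n$ children forming the next population are generated independently, as follows. Two parents are drawn independently with probabilities proportional to a positive fitness function $f$. They exchange their digits on a random set of positions, chosen independently of the parents and empty with probability $1-\chi$. A fair coin selects one of the two resulting strings, which we call the *recombinant*. Its digits then mutate independently. Aytug et al. (1996) use single point crossover. We allow any distribution of the exchanged set.

Let $\omega_X$ be the distribution of the recombinant from population $X$. The probability of moving to $Y=\{y_1,\dots,y_n\}$ is

$$Q_{X,Y}=c_Y\prod_{i=1}^n\sum_u\omega_X(u)P(u,y_i),\tag{1}$$

where $c_Y\ge1$ is the number of distinct orderings of $Y$.

Let $t_1$ be the least $t$ such that, for every $f$, every initial population and every $Y$, the population $Y$ occurs in generations $1,\dots,t$ with probability at least $\delta$. Define $t_{\rm all}$ in the same way for the event that all populations occur in one run. The bounds in Aytug et al. (1996) are

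$$t^*(f)=\left\lceil\max_Y\frac{\ln(1-\delta)}{\ln\rho(Q-Qe_Ye_Y^T)}\right\rceil\le t_1\le\bar t=\left\lceil\frac{\ln(1-\delta)}{\ln(1-b^{n\gamma})}\right\rceil,\tag{2}$$

where $\rho$ is the spectral radius and $e_Y$ is a unit vector. Their theorem is worded in terms of all populations, while its proof treats one population at a time. We estimate both $t_1$ and $t_{\rm all}$. Clearly $t_1\le t_{\rm all}$.

For upper bounds, suppose that the expected time to see $Y$ is at most $h$ for every $f$, initial population and $Y$. Each block of $\lceil2h\rceil$ generations then contains $Y$ with conditional probability at least $1/2$. There are at most $K^{n\gamma}$ populations, so a union bound gives

$$t_1\le ch,\qquad t_{\rm all}\le cn\gamma h.\tag{3}$$

Call $g$ a *product function* if $g(u)=\prod_jg_j(u_j)$ with positive factors. For a population $X$, write $g(X)=\min_{u\in X}g(u)$. If $n_{jk}$ members of the target $Y$ have symbol $k$ in position $j$, put

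$$\phi_j(k)=a^{n_{jk}/n}b^{1-n_{jk}/n},\qquad \psi(u)=\prod_{j=1}^\gamma\phi_j(u_j)=\prod_{i=1}^nP(u,y_i)^{1/n}.$$

Let $\bar\phi_j$ be the mean of $\phi_j$ over the alphabet, and let $\bar\psi=\prod_j\bar\phi_j$.

For lower bounds, rank the strings without ties and take $f(u)=R^{\operatorname{rank}(u)}$. As $R\to\infty$, the matrix $Q$ tends to a matrix $Q^\infty$ under which every child is a mutant of the highest ranked member, the *leader*. Crossover has no effect there because the two parents coincide. Since $Q^\infty$ is positive, the stationary distributions converge to its stationary distribution $\pi$.

A stationary chain sees $Y$ within $t$ steps with probability at most $t$ times the stationary probability of $Y$. Some initial population does no better. Letting $R\to\infty$ gives

$$t_1\ge\frac{\delta}{\pi(Y)},\qquad \pi(Y)=c_Y\,E[\psi(Z)^n],\tag{4}$$

where $Z$ is the leader under $\pi$.

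## 3. Derivation of the worst-case bounds

We first state the general estimate (Theorem 3.1). Its upper half rests on three lemmas, and we then construct functions that attain it. Theorem 3.2 sharpens it to constant factors in two ranges, and Theorem 3.3 compares codings.

Put $s=\min\{1,\nu\}^{1-1/n}$ and

$$H=\frac1K\min\Big\{\phi(0)+s\sum_{k=1}^{K-1}\phi(k)\Big\},\qquad \phi(k)=a^{n_k/n}b^{1-n_k/n},\tag{5}$$

where the minimum is over nonnegative integers $n_0,\dots,n_{K-1}$ with sum $n$. We always have $\prod_k\phi(k)=G^K$. Hence $H=G$ whenever $\nu\ge1$ and $K$ divides $n$.

**Theorem 3.1.** *Let $n,\gamma\ge2$ and $0<\mu\le(K-1)/K$, and let $t$ be either $t_1$ or $t_{\rm all}$. For every crossover of Section 2.1,*

$$\left|\ln t-n\gamma\ln\frac1H\right|\le\begin{cases}c\,n\gamma\,\dfrac{\ln^2(e\nu)}{\nu}&\text{for }\nu\ge1,\\[2mm] c\left(n\gamma+\ln\dfrac1\mu\right)&\text{for }\nu<1.\end{cases}$$

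*In particular, $\ln t=(1+O(1/\ln\gamma))\,n\gamma\ln(1/H)$, with an implied constant depending only on $K$ and $\delta$.*

**Proof.** The first lemma contains all that the upper bound needs about selection and crossover.

**Lemma 3.1.** *Let $u$ be a recombinant from $X$.*

(i) *For every product function $g$, $\Pr\{g(u)\ge g(X)\}\ge1/2$.*

(ii) *If all members of $X$ are within Hamming distance $d$ of a string $v$, then $\Pr\{\operatorname{dist}(u,v)>d\}\le\Pr\{\operatorname{dist}(u,v)<d\}$.*

**Proof.** An exchange of digits preserves the product of the two values of $g$, so one of the two resulting strings has $g\ge g(X)$. It also preserves the sum of the two distances to $v$, so if one distance exceeds $d$, the other is less than $d$. Both claims follow because the coin is fair. □

Hölder's inequality in (1), followed by part (i), gives

$$Q_{X,Y}\ge\Big(\sum_u\omega_X(u)\psi(u)\Big)^n\ge\Big(\frac{\psi(X)}2\Big)^n.\tag{6}$$

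The next lemma carries an estimate of this form back by one generation.

**Lemma 3.2.** *Let $g$ be a product function with at most $m$ nonconstant factors, where $m\ge1/\mu$. Suppose that $\max g_j\le r\min g_j$ for all $j$. If $X'$ is the population following $X$, then*

$$E[g(X')^n\mid X]\ge\left(\frac{(Pg)(X)}{32K\mu mr^2}\right)^n.$$

**Proof.** Consider one child, with recombinant $u$ and mutant $z$. Let $A$ be the event $Pg(u)\ge(Pg)(X)$. Since $Pg$ is a product function, $\Pr\{A\}\ge1/2$. Put $W=g(z)/Pg(u)$ on $A$ and $W=0$ otherwise.

For fixed $u$, the numbers $P(u,z)g(z)/Pg(u)$ form a product distribution on $z$. Under it, each digit differs from that of $u$ with probability at most $\mu r$. By Markov's inequality, with probability at least $1/2$ under this distribution, at most $2\mu rm$ positions with nonconstant factors change.

On $A$, each such change contributes at most $\ln r$ to $\ln W$. An unchanged position with a nonconstant factor contributes at most $\ln(1/a)\le K\mu$. Constant factors contribute zero. Therefore

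$$E[W;\,W\le e^B]\ge\frac14,\qquad B=K\mu m+2\mu rm\ln r.$$

Let $w=\max_{\xi>0}\xi\Pr\{W\ge\xi\}$. Then

$$\frac14\le\int_0^{e^B}\Pr\{W\ge\xi\}\,d\xi\le\frac18+w(B+\ln8).$$

Since $\mu m\ge1$, we have $B+\ln8\le(K+5)\mu mr^2\le4K\mu mr^2$. Thus $w\ge1/(32K\mu mr^2)$.

Take a maximizing $\xi$. With probability $(w/\xi)^n$ all $n$ children have $W\ge\xi$, and in that case $g(X')\ge\xi\,(Pg)(X)$. The lemma follows. □

**Lemma 3.3.** *Suppose that at most $m$ of the factors $\phi_j$ of $Y$ are nonconstant, where $m\ge1/\mu$. For every $f$ and every initial population, the expected time to see $Y$ is at most*

$$\bar\psi^{-n}\exp\left(\frac{cn\ln^2(e\mu m)}{\mu}\right).$$

**Proof.** Let $L=\lceil\ln(e\mu m)/\mu\rceil$, so that $L\ge1/\mu$. The factors of $P^i\psi$ are

$$\lambda^i\phi_j+(1-\lambda^i)\bar\phi_j.$$

Let $r_i$ be the largest ratio between two values of one of these factors. Then $r_0\le a/b\le K/\mu$. For $i\ge1$, the bounds $\max\phi_j\le K\bar\phi_j$ and $\lambda^i\le1/(1+\mu i)$ give

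$$r_i\le\frac K{1-\lambda^i}\le K\Big(1+\frac1{\mu i}\Big).$$

In both cases $r_i\le2K(1+L/(i+1))$. Hence

$$\prod_{i=0}^{L-1}r_i\le(2K)^L\binom{2L}L\le(8K)^L.$$

Also $\lambda^L\le1/(e\mu m)$, so $P^L\psi\ge(1-\lambda^L)^m\bar\psi\ge e^{-1/\mu}\bar\psi$ at every string.

Apply (6) and then Lemma 3.2 with $g=\psi,P\psi,\dots,P^{L-1}\psi$. From any initial population, generation $L+1$ equals $Y$ with probability at least

$$p=\left(\frac{e^{-1/\mu}\,\bar\psi}{2\,(2048K^3\mu m)^L}\right)^n.$$

The expected time is at most $(L+1)/p$, which has the stated form. □

We now prove the upper bounds of the theorem.

*Case 1.* $\nu\ge1$. Here $s=1$, so $\bar\psi\ge H^\gamma$ for every $Y$. Apply Lemma 3.3 with $m=\gamma$, and then (3). The term $\ln(n\gamma)=\ln n+\ln\nu+\ln(1/\mu)$ is absorbed in the error.

*Case 2.* $\nu<1$. Here $a^\gamma\ge1/4$ and $s^n=\nu^{n-1}$. We divide the run into attempts to reach $Y$, each with three stages.

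At the start of an attempt, some string $u$ has probability at least $K^{-\gamma}$ of being a child. The first stage succeeds if the next population consists of $n$ copies of $u$. This has probability at least $K^{-n\gamma}$.

Form $v$ from $u$ by changing $u_j$ to a maximizer of $\phi_j$ in each position where $s\max\phi_j>\phi_j(u_j)$. Let $D$ be the number of these positions. By (5), with $u_j$ in the role of symbol 0,

$$s^D\psi(v)=\prod_j\max\{\phi_j(u_j),\,s\max\phi_j\}\ge H^\gamma.\tag{7}$$

The second stage has rounds $d=D,D-1,\dots,1$. During round $d$ all members are within distance $d$ of $v$. The round succeeds when all children are within distance $d-1$. It fails when some child is at distance greater than $d$. In a generation where neither happens, we declare failure with probability $\nu$, using an independent coin. A round therefore lasts at most $1/\nu$ generations on average.

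In a given generation, let $p$ be the probability that a recombinant is at distance less than $d$. By Lemma 3.1(ii), a child is at distance greater than $d$ with probability at most $p+\nu$. The probability of failure in this generation is thus at most $(n+1)(p+\nu)$.

The recombinant is at distance exactly $d$ with probability at least $1-2p$. Counting children with no mutation or with one correct mutation, we find that a child is at distance less than $d$ with probability at least

$$\frac{p+\max\{0,1-2p\}\,db}4\ge\theta_d\,(p+\nu),\qquad\theta_d=\frac d{10K\gamma}.$$

For $p\le1/4$ this inequality follows from $db\ge d\nu/(K\gamma)$, and for $p>1/4$ it follows from $p+\nu\le5p$. The probability of success in this generation is therefore at least

$$\theta_d^n(p+\nu)^n\ge(\theta_ds)^n(p+\nu).$$

In every generation, success is at least $(\theta_ds)^n/(n+1)$ times as likely as failure. Hence the round succeeds with probability at least $(\theta_ds)^n/(n+2)\ge(\theta_ds/3)^n$. Since $D!/\gamma^D\ge e^{-\gamma}$, all rounds succeed with probability at least $s^{nD}(30eK)^{-n\gamma}$.

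The population now consists of copies of $v$. The third stage is a single transition to $Y$, which has probability at least $\psi(v)^n$.

By (7), an attempt succeeds with probability at least $(H/(30eK^2))^{n\gamma}$. Its expected length is at most $2+\gamma/\nu=2+1/\mu$. Both estimates hold from every starting population. Beginning a new attempt after each failure, we may take

$$h=\Big(2+\frac1\mu\Big)\Big(\frac{30eK^2}H\Big)^{n\gamma}\tag{8}$$

in (3). This completes the upper bounds.

We next show that these bounds are attained. For counts $n_0,\dots,n_{K-1}$, let $Y$ contain $n_k$ copies of the constant string $kk\cdots k$. Then $c_Y\le K^n$, and every $\phi_j$ equals the function $\phi$ of (5).

*Case 1.* $\nu\ge1$. Since $\phi(k)$ is convex in $n_k$, the minimum in (5) is attained by counts that differ by at most one. For these counts $\phi$ takes at most two values. Let $N(u)$ count the digits of $u$ at which $\phi$ is largest. Give higher rank to strings with smaller $N$, breaking ties arbitrarily.

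Because $\lambda\ge0$, each function $g=P^i\psi$ is nondecreasing in $N$. The next leader $Z'$ therefore minimizes $g$ among the independent children $z_1,\dots,z_n$ of $Z$. Hence

$$E[g(Z')^n\mid Z]\le E\Big[\prod_{l=1}^ng(z_l)\,\Big|\,Z\Big]=(Pg(Z))^n.\tag{9}$$

By stationarity, $E[\psi(Z)^n]\le E[(P^i\psi(Z))^n]$ for all $i$. The right side tends to $\bar\psi^n=H^{n\gamma}$. By (4),

$$t_1\ge\delta K^{-n}H^{-n\gamma}.$$

*Case 2.* $\nu<1$. Let $N(u)$ count the nonzero digits of $u$, and again give higher rank to smaller $N$. Put $w_d=\Pr\{N(Z)=d\}$.

From $N=d$, the leader moves to a smaller value with probability at least $dba^{\gamma-1}\ge db/4$, since one suitable child suffices. To move up by $k$ or more, every child must undergo at least $k$ mutations. This has probability at most $\nu^{kn}$. The stationary flows into and out of $\{N\ge d\}$ are equal, so

$$\frac{db}4\,w_d\le\sum_{k=1}^dw_{d-k}\,\nu^{kn}.$$

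We claim that $w_d\le U_d:=(8K\gamma s^n)^d/d!$. This holds for $d=0$. For the induction step, use $\nu^n=s^n\nu$ and $d!/(d-k)!\le d\gamma^{k-1}$ to get

$$\sum_{k=1}^dU_{d-k}\,\nu^{kn}\le U_d\,\frac d\gamma\sum_{k\ge1}\Big(\frac\nu{8K}\Big)^k\le U_d\,\frac{d\mu}{4K}\le U_d\,\frac{db}4.$$

This proves the claim. With $\phi_*=\max_{k\ge1}\phi(k)$, Eq. (4) now gives, for any choice of counts,

$$\pi(Y)\le K^n\sum_{d=0}^\gamma\frac{(8K\gamma)^d}{d!}\Big(\phi(0)^{\gamma-d}(s\phi_*)^d\Big)^n.\tag{10}$$

For counts that attain (5), both $\phi(0)$ and $s\phi_*$ are at most $KH$. Therefore

$$t_1\ge\delta K^{-n}e^{-8K\gamma}(KH)^{-n\gamma}.$$

It remains to check the relative error. The arithmetic-geometric mean inequality gives $\sum_k\phi(k)\le a+(K-1)b=1$, so $H\le1/K$. Since $n\ge2$, counts with every $n_k\le2n/3$ exist, so $H\le\mu^{1/3}$.

If $\nu\ge\sqrt\gamma$, the first bound on $H$ makes the relative error $O(\ln^2\gamma/\sqrt\gamma)$. If $\nu<\sqrt\gamma$, the second gives $\ln(1/H)\ge\frac13\ln(1/\mu)\ge\frac16\ln\gamma$, and the relative error is $O(1/\ln\gamma)$. This proves Theorem 3.1. □

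For large populations the minimum in (5) can be evaluated.

**Corollary 3.1.** *Fix $K$, $\delta$ and $\alpha>0$. Let $\mu=\gamma^{-\alpha}$, and let $\gamma$ and $n$ both tend to infinity. Then $\ln t_1\sim\ln t_{\rm all}\sim\beta_K(\alpha)\,n\gamma\ln\gamma$, where*

$$\beta_K(\alpha)=\begin{cases}(1-1/K)\,\alpha&\text{for }\alpha\le1,\\(1-1/K)(2\alpha-1)&\text{for }1\le\alpha\le(K-1)/(K-2),\\ \alpha&\text{for }\alpha\ge(K-1)/(K-2).\end{cases}$$

*For $K=2$ the middle expression applies to all $\alpha\ge1$.*

**Proof.** Put $\sigma=\max\{0,\alpha-1\}$ and $\theta=1-n_0/n$. The sum in (5) is within a factor $K$ of its largest term. For given $n_0$, that term is smallest when the other counts are as equal as possible. Rounding the counts changes the exponents by $O(1/n)$. Hence

$$\frac{\ln(1/H)}{\ln\gamma}\to\max_{0\le\theta\le1}\min\Big\{\alpha\theta,\ \sigma+\alpha-\frac{\alpha\theta}{K-1}\Big\}=\min\Big\{\alpha,\ \frac{K-1}K(\alpha+\sigma)\Big\}.$$

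Now apply Theorem 3.1. □

Since $\ln\bar t\sim\alpha n\gamma\ln\gamma$, the exponent of $\bar t$ is correct only in the last range, which is empty for binary strings. For a binary GA with the customary rate $\mu=1/\gamma$ and $n\to\infty$, the worst-case time is $\bar t^{\,1/2+o(1)}$.

In two ranges we can remove the error in the exponent. In the first of them we also evaluate the worst case of the spectral bound in (2).

**Theorem 3.2.** *Fix $K$ and $\delta$.*

(a) *Fix $0<\mu\le(K-1)/K$ and a multiple $n$ of $K$. As $\gamma\to\infty$,*

$$\sup_ft^*(f)=\Theta(G^{-n\gamma}),\qquad t_1=\Theta(G^{-n\gamma}),\qquad t_{\rm all}=\Theta(\gamma G^{-n\gamma}).$$

(b) *Let $K\ge3$ and $\mu=\gamma^{-\alpha}$ with fixed $\alpha>(K-1)/(K-2)$. Whenever $n$ and $\gamma$ exceed constants depending on $K$ and $\alpha$,*

$$t_1\ge\delta e^{-1}K^{-n}b^{-n\gamma}.$$

*In particular, $t_1=\Theta(\bar t)$ for every sufficiently large fixed $n$.*

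**Proof.** (a) The values of $\phi_j$ have geometric mean $G$. Thus $\bar\phi_j\ge G$, with strict inequality unless $\phi_j$ is constant. Only finitely many functions $\phi_j$ are possible, so there is a constant $\kappa>1$ with $\bar\phi_j\ge\kappa G$ for every nonconstant one.

If $Y$ has $l$ nonconstant factors, Lemma 3.3 with $m=l+1/\mu$ bounds its expected hitting time by

$$G^{-n\gamma}\kappa^{-nl}\exp\big(cn\ln^2(e+e\mu l)/\mu\big).$$

This is $O(G^{-n\gamma})$ uniformly in $l$. The three upper bounds follow from (2) and (3).

For the lower bounds, take $K$ strings that differ pairwise in every position, and let $Y$ contain $n/K$ copies of each. There are $M=(K!)^{\gamma-1}$ such populations, and each has $\psi\equiv G^\gamma$. Under $Q^\infty$, for any ranking, each is entered from every state with the same probability

$$q=\frac{n!}{((n/K)!)^K}\,G^{n\gamma}\le\frac1M\le\frac12.$$

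All row sums of $Q^\infty-Q^\infty e_Ye_Y^T$ equal $1-q$, so this is its spectral radius. Continuity of the spectral radius and (2) give the first two lower bounds.

After $t$ generations, a given one of the $M$ populations is unseen with probability $(1-q)^t$. Two given ones are both unseen with probability $(1-2q)^t\le(1-q)^{2t}$. The number unseen therefore has variance at most its mean. At $t=\lfloor\ln M/(4q)\rfloor$ the mean is at least $\sqrt M$. By Chebyshev's inequality, all have been seen with probability at most $M^{-1/2}$. For large $\gamma$ the probability is thus less than $\delta$, and it remains so for large finite $R$. This gives the third lower bound.

(b) In (10), take $n_0=0$ and make the other counts as equal as possible. Then $\phi(0)=b$ and $(\phi_*/b)^n\le b^{-\lceil n/(K-1)\rceil}$, so

$$\pi(Y)\le K^nb^{n\gamma}\exp\left(8K\gamma\,\nu^{n-1}b^{-\lceil n/(K-1)\rceil}\right).$$

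Put $\eta=\alpha-1-\alpha/(K-1)$, which is positive by assumption. Since $1/b\le K\gamma^\alpha$ and $K^{1/(K-1)}\le2$, the argument of the exponential is at most $8K^2\gamma^{2\alpha}(2\gamma^{-\eta})^n$. For large $\gamma$ this is at most 1 for all $n\ge6\alpha/\eta$. The result follows from (4) and (2). □

At $\mu=(K-1)/K$ we have $G=b$. Part (a) then shows that $\bar t$ must be multiplied by a factor of order $\gamma$ if all populations are to be seen in one run.

Our examples use very steep fitness functions, and some steepness is necessary. Fix $\mu$ and $\chi<1$, and suppose that $\max f/\min f\le F$ with $\ln F=o(\gamma)$. In each generation, the recombinants are the current members in some order with probability at least

$$n!\Big(\frac{1-\chi}{nF}\Big)^n\ge\Big(\frac{1-\chi}{eF}\Big)^n.$$

Every $Y$ is therefore reached in $L$ steps with probability at least

$$\Big(\frac{1-\chi}{eF}\Big)^{nL}\Big(\frac{1-\lambda^L}K\Big)^{n\gamma}.$$

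Let $L$ tend to infinity slowly enough that $L\ln(eF)=o(\gamma)$. The argument for (3) shows that such functions need at most $K^{(1+o(1))n\gamma}$ generations. To leading order, this bound depends only on the population size and the size of the search space.

In the worst case the coding does matter. A space of $2^{x\gamma}$ points can be coded by $x\gamma$ bits with mutation rate $\mu_2$, or by $\gamma$ digits of cardinality $K=2^x$ with rate $\mu_K$. By Theorem 3.3 of Aytug et al. (1996), the two values of $\bar t$ agree at $\mu_K=(K-1)\mu_2^x$. The worst-case times themselves compare as follows.

**Theorem 3.3.** *Fix $\delta$, $K=2^x$ with $x\ge2$, and positive rates $\mu_2\le1/2$ and $\mu_K\le(K-1)/K$. Let $n$ be a multiple of $K$, possibly depending on $\gamma$. Let $t^{(2)}$ and $t^{(K)}$ be the values of $t_{\rm all}$ for the two codings. Then*

$$\lim_{\gamma\to\infty}\left(\frac{t^{(K)}}{t^{(2)}}\right)^{1/(n\gamma)}=\frac{(\mu_2(1-\mu_2))^{x/2}}{(1-\mu_K)^{1/K}\,(\mu_K/(K-1))^{(K-1)/K}}.\tag{11}$$

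*If $\mu_2<1/2$ and $\mu_K=(K-1)\mu_2^x$, the limit is greater than 1. The same statements hold for $t_1$.*

**Proof.** For large $\gamma$ both codings have $\nu\ge1$ and $H=G$, and the error in Theorem 3.1 is $O(n\ln^2\gamma)$. This gives (11).

The numerator of (11) is the geometric mean of the $K$ mutation probabilities of a block of $x$ bits. The denominator is the corresponding mean for one $K$-ary digit. At the stated rate, both probability vectors lie in the simplex

$$\Big\{p:\ \sum_kp_k=1,\ p_k\ge\mu_2^x\text{ for all }k\Big\}.$$

The $K$-ary vector is a vertex. The binary vector is not, since $K-1$ of its entries exceed $\mu_2^x$. The function $\sum_k\ln p_k$ is strictly concave and takes the same value at all vertices, so it is larger at the binary vector. □

Aytug et al. (1996) illustrate their rule with $x=2$ and $\mu_2=0.2$, for which $\mu_4=0.12$ gives the same $\bar t$. At these rates (11) equals $0.16/0.0866\ldots\approx1.85$. The larger alphabet is thus slower in the worst case, by a factor that is exponential in $n\gamma$. The two exponents agree only at $\mu_4\approx0.292$. In this example the larger alphabet needs a higher mutation rate than the binary one, although the comparison of upper bounds indicates a lower rate.

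## 4. Summary

For a fixed alphabet, $n\ge2$ and $\mu\le(K-1)/K$, we have determined the worst-case time to see all populations up to a vanishing relative error in its logarithm. The leading term does not depend on crossover. For fixed $\mu$ and fixed $n$ divisible by $K$, the smallest mutation probability in the earlier bound on $t_1$ can be replaced by the geometric mean, and the result is optimal up to a constant factor. For $K\ge3$, large fixed $n$ and $\mu=\gamma^{-\alpha}$ with $\alpha>(K-1)/(K-2)$, the earlier bound is already optimal up to a constant factor. Because the slack in the bound depends on the alphabet, comparing bounds can reverse the true order of two codings.

Our lower bounds concern populations and do not bound the time to see an optimal string. We have not treated rates above $(K-1)/K$. When $\mu\gamma$ stays bounded, Theorem 3.1 leaves an error of order at least $n\gamma$ in the exponent. The exact base of the exponential at $\mu=1/\gamma$, and whether it depends on crossover, remain open.
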